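# Weber's Law from Caption Noise: The Limit of Contrastive Training in a Heavy-Tailed Counting Model

Claude

*Autonomous unpublished manuscript*

## Abstract

CLIP counts poorly, and noisy captions are a suspected cause. We determine what contrastive training learns from such captions in a model of counting. An image and a description are sets of $K$ object types, and the caption reports the size of their intersection. Counts follow a power law with exponent $s>1$, a fraction $\alpha>0$ of the number words are random, and the captions in a batch share a description. The encoders are arbitrary functions that nearly minimize the population loss.

As $K\to\infty$, all embedding dimensions from a fixed polynomial in $K$ up to $2^{o(\sqrt K)}$ attain the same loss. It is the loss of the best polynomial in the count of degree less than $s-1$. This holds for the CLIP loss at any fixed batch size, with or without a logarithmic true-negative term.

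For large-batch image-to-text InfoNCE, we also identify the learned model. For $s\le2$ it ignores the image. For $2<s\le3$ it overestimates every count that exceeds the mean by at least $1/\alpha$, and for small $\alpha$ its predicted distributions obey Weber's law. That is, near a count $t$ with $\alpha^{-1/2}\ll t\le e^{1/\alpha}$, the typical just-noticeable difference is $\Theta(\sqrt\alpha\,t)$. For $s>5$ and small $\alpha$ it counts correctly. Dimension $2^{O(\sqrt K\log K)}$ removes the obstruction. So does a bounded pairwise loss, in dimension linear in the vocabulary size.

## 1 INTRODUCTION

CLIP (Radford et al., 2021) scores an image and a caption by the inner product of two embeddings. It recognizes objects well but counts them poorly (Paiss et al., 2023), and scale alone has not solved the problem (A. Kamath et al., 2026).

The paper *Improved CLIP Training Objective on Fine-Grained Tasks* (Anonymous) attributes such failures to false negatives and to data noise, such as number words that do not describe the image. It proposes a loss that masks false negatives and applies a concave function $g$ to the remaining terms. Its error bound suggests that the bounded function $g_2(x)=x/(1+x)$ should tolerate noise better than the usual $g_1(x)=\log(1+x)$. A two-dimensional example with fixed features supports this.

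The question behind that work remains open: **does caption noise stop CLIP from counting, and what does the model learn instead?** An upper bound on the error cannot answer it. Neither can an example with fixed features, because CLIP learns its features. With unrestricted scores, InfoNCE recovers the true posterior, and random noise does not change the top-1 answer. So we must understand the minimizers over all pairs of encoders of a given dimension, which is a nonconvex problem.

**Our Contributions:** We solve this problem asymptotically for a counting task in which the captions in a batch differ only in their number word. Scenes contain $K$ objects from a vocabulary of $n\le K^{O(1)}$ types, and dimension $n+1$ is enough to count exactly.

First, we show that embedding dimension buys only polynomial degree. Under caption noise and any nonnegative convex loss, a dual encoder of dimension $d$ does essentially no better than a score that, on counts up to $K/2$, is a polynomial of degree logarithmic in $d$ (Theorem 4.2).

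Second, when counts have a power-law tail $c^{-s}$, almost all of this degree is useless. For $d=2^{o(\sqrt K)}$, only degrees below $s-1$ survive as $K\to\infty$ (Theorem 4.4). For large-batch image-to-text InfoNCE, all near-minimizers converge to one model, provided that $d$ is large enough to express these degrees (Theorem 4.5). For this loss the exponent $\sqrt K$ is optimal up to a logarithm (Proposition 4.6).

Third, we describe that limiting model.

| Tail exponent | Behavior of the limit | Result |
|---|---|---|
| $1<s\le2$ | Ignores the image, for every $\alpha>0$ | Corollary 5.1 |
| $2<s\le3$ | Overestimates all counts at least $1/\alpha$ above the mean | Theorem 5.2 |
| $2<s\le3$, small $\alpha$ | Weber fraction $\Theta(\sqrt\alpha)$ for $\alpha^{-1/2}\ll t\le e^{1/\alpha}$ | Theorem 5.3 |
| $s>5$, small $\alpha$ | Gets every count right | Corollary 5.4 |

In contrast, the loss with $g_2$ and batch size two ranks the correct count above any given alternative in dimension $n+1$, for every $\alpha<1$ (Proposition 5.5).

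**Organization:** Section 2 reviews earlier work and Section 3 defines the model. Section 4 derives the limit of training, Section 5 studies its phases, and Section 6 concludes. Three longer proofs are in Appendix A.

## 2 RELATED WORK

**Theory of Multi-Modal Contrastive Learning** Chen et al. (2023) bound the zero-shot error under margin and variance assumptions. Anonymous removes the variance assumption by masking false negatives. Li et al. (2026) study statistical consistency and generalization.

These works give conditions under which training succeeds. We compute the optimum in a setting where the margin assumption holds and training can still fail.

**Embedding Dimension** Weller et al. (2025) relate the dimension needed for retrieval to sign-rank. Bangachev et al. (2026) study dimension and margin, and note that InfoNCE can diverge on embeddings that retrieve perfectly. Agarwal et al. (2026) prove an exponential lower bound for single-vector representations. P. Kamath et al. (2020) define dimension complexity relative to a loss.

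Our task is easy to represent. The obstruction comes from the objective.

**Convex Losses under Noise** Long & Servedio (2010) show that random label noise defeats convex losses over fixed features. The closest result to ours is by Daniely et al. (2014). They construct noisy distributions on which convex surrogates need exponentially many features to learn large-margin halfspaces. That phenomenon is theirs, and we use two of their ideas: symmetrization reduces the problem to univariate polynomials, and noise bounds the $L^1$ norm of those polynomials. The link between low rank and low degree in the intersection size is due to Razborov (2003); see also Sherstov (2011). Our interpolation at square nodes follows Špalek (2008). The noise tolerance of symmetric losses is known (Ghosh et al., 2015; Charoenphakdee et al., 2019; Chuang et al., 2022).

The lower bounds of Daniely et al. concern distributions designed to be hard. We take a prescribed count distribution with random noise, and obtain the exact limiting loss, the limiting predictor and its phase transitions.

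**Approximate Number Sense** Weber's law says that the smallest noticeable change in a quantity is proportional to the quantity. It describes human estimates of number and has been observed in neural networks (Stoianov & Zorzi, 2012). The frequency of the word for $c$ decays roughly like $c^{-2}$ (Dehaene & Mehler, 1992; Piantadosi, 2016). Piantadosi (2016) and Cheyette & Piantadosi (2020) derive Weber-like behavior from this distribution, together with assumed internal noise or an information budget.

Our encoders are deterministic and have enough capacity to count exactly. Their Weber fraction is set by the noise rate of the captions.

## 3 PRELIMINARIES

**Notations** Let $\mathbb N=\{0,1,\dots\}$ and $a_+=\max(a,0)$. We write $\mu(u)$ for the integral of $u$ under $\mu$. For distributions $P,P'$, let $\mathrm{TV}$ be their total variation distance and let $\mathrm{BC}=\sum_k\sqrt{P(k)P'(k)}$. We use the standard inequalities
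$$\mathrm{TV}^2\le1-\mathrm{BC}^2\le-2\log\mathrm{BC}.\tag{1}$$

### 3.1 Data Distribution

Scenes $S$ and descriptions $T$ are $K$-element subsets of $[n]$, where $K\ge2$ and $n\ge3K$. Their *count* is $c=|S\cap T|$. Let $\pi$ be the uniform distribution on scenes, and let $\mu_{c,T}$ be uniform on the scenes with $|S\cap T|=c$.

**Assumption 3.1** (Noisy counts). *Let $\alpha\in(0,1)$, and let $q_K$ be a distribution on $\{0,\dots,K\}$ with smallest mass $q_{\min}>0$. To form a batch, draw $T$ uniformly. Then, independently for each $i\in[B]$:*

1. *Draw $c_i\sim q_K$ and $S_i\sim\mu_{c_i,T}$.*
2. *With probability $1-\alpha$ set $\ell_i=c_i$. Otherwise draw $\ell_i\sim q_K$ afresh.*

*The image is $x_i=S_i$ and the caption is $y_i=(T,\ell_i)$.*

The caption reads "$\ell_i$ of the things in $T$ are present". The joint law of the count and the numeral is
$$J_K(c,k)=q_K(c)\big[(1-\alpha)\mathbb 1(k=c)+\alpha q_K(k)\big].$$

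**Remark 3.2.** Given $T$, the image and the caption are conditionally independent given the count, as in Chen et al. (2023) and Anonymous. One image encoder must serve all descriptions. The score $-(c-k)^2$ has margin one in both directions on clean captions, so the $(2\alpha,1)$-Completeness assumption of Anonymous holds. Since a batch shares $T$, its negatives are the keyword replacements used to teach counting (Paiss et al., 2023).

**Assumption 3.3** (Power law). *Fix $s>1$, $\alpha$ and $B$, and let $K\to\infty$ with $n\le K^{O(1)}$. Let $q(c)=(c+1)^{-s}/\zeta(s)$ on $\mathbb N$, and let $q_K$ be $q$ conditioned on $c\le K$. Put*
$$r=\lceil s\rceil-2,$$
*the largest integer for which $q$ has a finite $r$-th moment.*

### 3.2 Learning via Contrastive Loss

A score has *dimension $d$* if $f(x,y)=\langle u(x),v(y)\rangle$ for arbitrary maps $u,v$ into $\mathbb R^d$. The temperature is absorbed into $f$, and no norm bound is imposed. Requiring unit vectors with a free temperature changes the dimension by at most two. We write $f_k(S,T)$ for $f(S,(T,k))$.

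For $B\ge2$, the population CLIP loss and the true-negative loss of Anonymous are
$$L_{\rm CLIP}(f)=\mathbb E\log\sum_je^{f(x_1,y_j)-f(x_1,y_1)}+\mathbb E\log\sum_je^{f(x_j,y_1)-f(x_1,y_1)},$$
$$L_g(f)=\mathbb E\,g\Big(\sum_j\mathbb 1(\ell_j\ne\ell_1)\,e^{f(x_1,y_j)-f(x_1,y_1)}\Big).$$
Up to additive constants, the image-to-text half of $L_{\rm CLIP}$ tends, as $B\to\infty$, to
$$L_\infty(f)=-\mathbb E\log P_f(\ell_1\mid S_1,T),\qquad P_f(k\mid S,T)=\frac{q_K(k)e^{f_k(S,T)}}{\sum_jq_K(j)e^{f_j(S,T)}}.$$
We call $P_f$ the *predicted distribution*. The zero-shot answer is $\arg\max_kf_k(S,T)$.

**Definition 3.4.** *A* convex objective *has the form $L(f)=\mathbb E\,\Phi\big((f_k(S_i,T))_{i,k};\ell_1,\dots,\ell_B\big)$, where $\Phi$ is nonnegative and convex in the table of scores. The* logarithmic objectives *are $L_\infty$ and $\eta_0L_{\rm CLIP}+\eta_1L_{g_1}$, for fixed $\eta_0,\eta_1\ge0$ that are not both zero. We write $\mathrm{OPT}(d)$ for the infimum of $L$ over scores of dimension $d$.*

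Logarithmic objectives are convex, with $B=1$ in the case of $L_\infty$.

A *count score* has the form $f_k(S,T)=F_k(|S\cap T|)$. It has *degree $D$* if every $F_k$ is a polynomial of degree at most $D$. Such a score has dimension $(n+1)^D$, since it is linear in $u(S)=(1,\mathbf 1_S)^{\otimes D}$.

## 4 THEORETICAL ANALYSIS

We first replace arbitrary encoders by polynomials in the count. We then find which polynomials survive as $K\to\infty$.

### 4.1 From Dimension to Degree

After a small change to the distribution of scenes, the mean embedding becomes exactly a polynomial in the count. Because this is exact, we need no bound on the scores and no Lipschitz condition on the loss.

**Lemma 4.1.** *Let $U$ be an $N$-dimensional space of functions on scenes that contains the constants. Let $\delta\in(0,1)$ and $(3/4)^D\le\delta^4/(4N^2K^2)$. For all but a $\delta$ fraction of descriptions $T$, there are probability measures*
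$$\lambda_{c,T}\le\mu_{c,T}+5\delta\pi,\qquad0\le c\le K/2,$$
*such that $c\mapsto\lambda_{c,T}(u)$ is a polynomial of degree at most $D$ for every $u\in U$.*

The proof is in Appendix A.1.

**Theorem 4.2.** *Suppose Assumption 3.1 holds, $L$ is a convex objective and $\epsilon\in(0,1]$. For every score $f$ of dimension $d$, there is a count score $F$ with $L(F)\le(1+\epsilon)L(f)$ such that each $F_k$ agrees on $0\le c\le K/2$ with a polynomial of degree at most*
$$C\log\frac{2dKB}{\epsilon\,\alpha\,q_{\min}}.$$
*Here $C$ is an absolute constant.*

*Proof of Theorem 4.2.* Apply Lemma 4.1 to the span of the constants and the coordinates of $u$, with $\delta=\epsilon\alpha q_{\min}/(20B)$. The smallest admissible $D$ satisfies the stated bound.

Let $L_T(f)$ be the loss conditioned on $T$. Since $\Phi\ge0$, some non-exceptional $T$ has $L_T(f)\le L(f)/(1-\delta)$. Fix this $T$, put $\lambda_{c,T}=\mu_{c,T}$ for $c>K/2$, and define
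$$F_k(c)=\langle\lambda_{c,T}(u),v(T,k)\rangle.$$

Given $T$, the law of one pair $(S,\ell)$ is
$$\mathcal D(S,k)=\sum_cJ_K(c,k)\mu_{c,T}(S)\ \ge\ \alpha\,q_{\min}\,q_K(k)\,\pi(S).$$
This inequality is where noise is used. Define $\mathcal D'$ in the same way, with $\lambda$ in place of $\mu$. Then
$$\mathcal D'(S,k)\le\mathcal D(S,k)+5\delta q_K(k)\pi(S)\le\Big(1+\frac{\epsilon}{4B}\Big)\mathcal D(S,k).$$
So the loss of $f$ on batches from $\mathcal D'$ is at most $e^{\epsilon/4}L_T(f)$.

In such a batch, condition on all $c_i$ and $\ell_i$. The conditional mean of $f_k(S_i,T)$ is $F_k(c_i)$. Jensen's inequality now gives
$$L(F)\le e^{\epsilon/4}L(f)/(1-\delta)\le(1+\epsilon)L(f).\qquad\square$$

### 4.2 The Limit of Training

**Lemma 4.3.** *Suppose $G_K$ agrees on $0\le c\le K/2$ with a polynomial of degree $o(\sqrt K)$, and $\sum_{c\le K}(c+1)^{-s}|G_K(c)|$ is bounded in $K$. If $G_K\to G$ pointwise on $\mathbb N$, then $G$ is a polynomial of degree at most $r$.*

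The proof is in Appendix A.1.

For a count score $F$ with $c,k\in\mathbb N$, let $\mathcal L(F)$ be its loss with $q$ in place of $q_K$. For $L_\infty$, a divergent normalizer means infinite loss. Let $J$ be the corresponding joint law, and set
$$\mathcal L^*=\inf\{\mathcal L(F):F\text{ has degree }r\}.$$
This is finite, because $q$ has finite entropy and hence $\mathcal L(0)<\infty$.

**Theorem 4.4** (Plateau). *Suppose Assumptions 3.1 and 3.3 hold and $L$ is a logarithmic objective. Then $\mathcal L^*$ is attained. If $\log d_K=o(\sqrt K)$, then*
$$\liminf_K\mathrm{OPT}(d_K)\ge\mathcal L^*.$$
*If also $d_K\ge(n+1)^r$, then $\mathrm{OPT}(d_K)\to\mathcal L^*$.*

*Proof of Theorem 4.4.* For the upper bound, restrict a degree-$r$ score $F$ to $c,k\le K$. We have $J_K\le(1+o(1))J$ uniformly, and dropping numerals only shrinks the normalizer in $L_\infty$. So the restriction has loss at most $(1+o(1))\mathcal L(F)$.

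For the lower bound, pass to a subsequence that realizes the limit inferior. Theorem 4.2 with $\epsilon=1/K$ gives count scores $F^K$ with $L(F^K)\le\mathrm{OPT}(d_K)+o(1)$. On $c\le K/2$ they are polynomials of degree $o(\sqrt K)$. Their losses are bounded, by comparison with the zero score.

We claim that, after a normalization that preserves the loss and the degree,
$$\sup_K\sum_cq_K(c)|F^K_k(c)|<\infty\quad\text{for each }k.\tag{2}$$
First consider the differences $F^K_k-F^K_0$.

- For $L_\infty$, the predicted distribution $P$ satisfies
$$\Big|F^K_k(c)-F^K_0(c)+\log\frac{q(k)}{q(0)}\Big|\le-\log P(k\mid c)-\log P(0\mid c),$$
and $J_K(c,j)\ge\alpha q_K(c)q_K(j)$ for all $j$.
- For the other objectives, the image-to-text integrand is at least $(F^K_{\ell_2}(c_1)-F^K_{\ell_1}(c_1))_+$. The triple $(c_1,\ell_1,\ell_2)$ takes each of the values $(c,0,k)$ and $(c,k,0)$ with probability at least $\alpha q_K(c)q_K(0)q_K(k)$.

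In both cases (2) holds for the differences. If $L$ has no text-to-image term, subtract $F^K_0$ from every $F^K_k$. Otherwise, the integrand of that term is at least $(F^K_{\ell_1}(c_2)-F^K_{\ell_1}(c_1))_+$. The same argument then bounds $\sum_cq_K(c)|F^K_0(c)-F^K_0(0)|$, and we subtract the constant $F^K_0(0)$. This proves (2).

By (2), a further subsequence converges at every $(c,k)$ to a score $F$. Lemma 4.3 shows that $F$ has degree $r$. All loss terms are nonnegative, so Fatou's lemma, applied also to the normalizer in $L_\infty$, gives
$$\liminf L(F^K)\ge\mathcal L(F)\ge\mathcal L^*.$$
The same compactness argument, applied to a minimizing sequence of degree-$r$ scores for $\mathcal L$, shows that $\mathcal L^*$ is attained. $\square$

We call a sequence of scores $f_K$ **trained** if $f_K$ has dimension $d_K$, where
$$(n+1)^r\le d_K\le2^{o(\sqrt K)},\qquad\text{and}\qquad L(f_K)-\mathrm{OPT}(d_K)\to0.$$
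The encoders need not be symmetric or smooth in any sense.

**Theorem 4.5** (The learned model). *Suppose Assumptions 3.1 and 3.3 hold and $L=L_\infty$. All degree-$r$ minimizers of $\mathcal L$ have the same predicted distribution $P^*(k\mid c)>0$. Every trained sequence satisfies*
$$\mathbb E\,\mathrm{TV}\big(P_{f_K}(\cdot\mid S,T),\,P^*(\cdot\mid c)\big)\to0,\qquad c=|S\cap T|.$$
*Moreover, $\rho_k(c)=q(c)P^*(k\mid c)/q(k)$ is a probability distribution for each $k$, and*
$$\rho_k(Q)=(1-\alpha)Q(k)+\alpha\,q(Q)\quad\text{for all polynomials }Q\text{ of degree at most }r.\tag{3}$$

*Proof of Theorem 4.5.* The predicted distribution of the midpoint of two scores is the normalized geometric mean of their predicted distributions. Hence
$$L_\infty\Big(\frac{f+f'}2\Big)=\frac{L_\infty(f)+L_\infty(f')}2+\mathbb E\log\mathrm{BC}(P_f,P_{f'}).\tag{4}$$
The same identity holds for $\mathcal L$, which gives uniqueness.

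Let $F^*$ be a minimizer and $f^*_K$ its restriction. Both $f_K$ and $f^*_K$ have loss at most $\mathcal L^*+o(1)$. Their midpoint has dimension $2d_K$, so its loss is at least $\mathcal L^*-o(1)$ by Theorem 4.4. By (4) and (1), $\mathbb E\,\mathrm{TV}(P_{f_K},P_{f^*_K})^2\to0$. At count $c$, the distance between $P_{f_K^*}$ and $P^*$ is $\sum_{k>K}P^*(k\mid c)$, whose mean tends to zero by dominated convergence.

Finally, replace $F^*_k$ by $F^*_k+\theta Q$ for a single $k$. The loss changes by
$$\sum_c\Big[q(c)\log\big(1+P^*(k\mid c)(e^{\theta Q(c)}-1)\big)-\theta J(c,k)Q(c)\Big].$$
The logarithm is at most $|\theta Q(c)|$ in absolute value, and $Q$ is $q$-integrable. So we may differentiate at $\theta=0$, which gives (3). The case $Q=1$ shows that $\rho_k$ has mass one. $\square$

In particular, conditionally on any fixed count, the score difference between any two fixed numerals converges in probability to that of $F^*$.

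The true posterior is $P^{\rm B}(k\mid c)=(1-\alpha)\mathbb 1(k=c)+\alpha q(k)$. Its log-odds between $k=1$ and $k=0$ are constant for $c\ge2$ and different at $c=1$. They are therefore not polynomial, and $P^*\ne P^{\rm B}$ for every $s$. The plateau ends at about $2^{\sqrt K}$.

**Proposition 4.6.** *Under Assumptions 3.1 and 3.3, for every $\epsilon>0$ there is a constant $C$ such that $\mathrm{OPT}(d)$ for $L_\infty$ is within $\epsilon$ of the unrestricted optimum whenever $d\ge(n+1)^{C\sqrt K}$.*

*Proof of Proposition 4.6.* Take $F_k(c)=\mathbb 1(c=k)\log\big(1+\frac{1-\alpha}{\alpha q_K(k)}\big)$ for $k\le m$, and $F_k=0$ otherwise. This score predicts the true posterior when $c\le m$, and predicts $q_K$ when $c>m$. Its excess loss is at most $\sum_{c>m}q_K(c)\log(1/q_K(c))$, which is below $\epsilon/2$ for a large $m$ independent of $K$.

For fixed $k$ and any fixed accuracy, $\mathbb 1(c=k)$ can be approximated uniformly on $\{0,\dots,K\}$ by a polynomial of degree $O(\sqrt K)$ (Paturi, 1992). Choose the accuracy so that each score changes by at most $\epsilon/4$. The loss then changes by at most $\epsilon/2$. $\square$

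## 5 CASE STUDY

We now describe the limit for different tails, and then return to the choice of $g$. Assumptions 3.1 and 3.3 are in force in Sections 5.1–5.3.

### 5.1 Zipf Tails: No Counting

**Corollary 5.1.** *Let $1<s\le2$. Let $L$ be $L_\infty$, or $L_{\rm CLIP}$ with any fixed $B\ge2$, or $L_{g_1}$ with $B=2$. For every trained sequence and all fixed $k,k'$,*
$$f_K(S,(T,k))-f_K(S,(T,k'))\to0\quad\text{in probability}.$$

*Proof of Corollary 5.1.* Here $r=0$. For $L_\infty$, the limit $P^*$ does not depend on $c$, and (3) gives $P^*(k\mid c)=q(k)$.

Consider $L_{\rm CLIP}$ and a score of degree zero. Its text-to-image term equals $\log B$. Its image-to-text term is at least $\log B$, by exchangeability of the $\ell_j$ and Jensen's inequality. So the zero score attains $\mathcal L^*$.

Since $f_K/2$ has dimension $d_K$, Theorem 4.4 shows that the convexity gap $\frac12(L(f_K)+L(0))-L(f_K/2)$ tends to zero. As in (4), this gap is at least the mean of $-\log\mathrm{BC}$ between the first image's softmax over the batch and the uniform distribution. Hence $f_K(x_1,y_1)-f_K(x_1,y_2)\to0$ in probability. Given $(S_1,T)$, the pair $(\ell_1,\ell_2)$ equals $(k,k')$ with probability at least $\alpha q(k)q(k')$, and the claim follows.

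For $B=2$, the loss $L_{g_1}$ is the image-to-text term minus $\Pr[\ell_1=\ell_2]\log2$. The same proof applies. $\square$

Thus, at the exponent $s=2$ reported for number words, the margin between "two" and "three" vanishes. The cause lies in the rare scenes with large counts. A low-dimensional score that separates small counts takes large values on those scenes, and a few random captions there cost more than counting gains.

### 5.2 Finite Mean and Infinite Variance: Weber's Law

Let $2<s\le3$ and $L=L_\infty$, so that $r=1$. Write $\bar c$ for the mean of $q$. By (3), the mean of $\rho_k$ is
$$m_k=(1-\alpha)k+\alpha\bar c.$$

**Theorem 5.2** (Overcounting). *Let $2<s\le3$ and $L=L_\infty$. At any count $c\ge\bar c$, every zero-shot answer $\hat k$ of the limiting model satisfies*
$$\Big|\hat k-c-\frac{\alpha}{1-\alpha}(c-\bar c)\Big|<1.$$
*For each fixed $c\ge\bar c+1/\alpha$, every trained sequence scores the numeral $c+1$ above the correct numeral $c$, with probability tending to one conditionally on the count $c$.*

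*Proof of Theorem 5.2.* The function $F^*_{k+1}-F^*_k=\log(\rho_{k+1}/\rho_k)$ is affine in $c$. Its value at $m_{k+1}$ is therefore its mean under $\rho_{k+1}$, which is $\mathrm{KL}(\rho_{k+1}\|\rho_k)>0$. Likewise, its value at $m_k$ is $-\mathrm{KL}(\rho_k\|\rho_{k+1})<0$.

So $k+1$ beats $k$ when $c\ge m_{k+1}$, and loses when $c\le m_k$. A maximizer therefore has $c<m_{\hat k+1}$, and also $c>m_{\hat k-1}$ if $\hat k\ge1$. Together with $c\ge m_0$, this gives the first claim. If $c\ge\bar c+1/\alpha$, then $c\ge m_{c+1}$, and Theorem 4.5 gives the second. $\square$

Next we measure how well the model tells two counts apart. Put
$$V(c,w)=\mathrm{TV}\big(P^*(\cdot\mid c-w),\,P^*(\cdot\mid c+w)\big).$$

**Theorem 5.3** (Weber's law). *Let $2<s\le3$ and $L=L_\infty$. There are constants $C,t_0$, depending only on $s$, such that for all $\alpha\in(0,1/2]$ and all integers $t\ge t_0$ and $1\le w\le t/2$,*
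$$\frac1t\sum_{t\le c<2t}V(c,w)^2\le C(1+\alpha\log t)\Big(\frac{w}{\sqrt\alpha\,t}\Big)^2,\tag{5}$$
$$\frac1t\sum_{t\le c<2t}\big(1-V(c,w)\big)\le C\Big(\frac{\sqrt\alpha\,t}{w}\Big)^2.\tag{6}$$

The proof is in Appendix A.2. For $t\le e^{1/\alpha}$ the two bounds meet at the same scale. For most $c\in[t,2t)$, the predictions at $c-w$ and $c+w$ are nearly identical if $w\ll\sqrt\alpha\,t$, and nearly disjoint if $w\gg\sqrt\alpha\,t$.

The data contain no such blur. A caption is either exactly right or unrelated to the image, and the true posteriors of any two distinct counts are at distance $1-\alpha$. Training turns rare large errors into constant relative imprecision.

### 5.3 Lighter Tails: Exact Counting

**Corollary 5.4.** *Let $s>5$, $L=L_\infty$ and $M_4=\sum_cq(c)(c+1)^4$. Then $P^*(k\mid k)\ge1-4\alpha M_4$ for every $k$. If $8\alpha M_4<1$, the zero-shot answer of the limiting model is correct at every count.*

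*Proof of Corollary 5.4.* Since $r\ge4$, we may apply (3) to $Q(c)=(c+1)^2(c-k)^2$. We have $Q(k)=0$ and $q(Q)\le(k+1)^2M_4$. Also $Q(c)\ge(k+1)^2/4$ for every other $c\in\mathbb N$. Hence $\rho_k(c\ne k)\le4\alpha M_4$. Finally, $P^*(k\mid k)=\rho_k(k)$, and at count $c$ the model ranks the numerals $k$ by $\rho_k(c)$. $\square$

### 5.4 Choice of Function $g$

The next statement is a direct application of the known symmetry argument (Ghosh et al., 2015; Charoenphakdee et al., 2019).

**Proposition 5.5.** *Suppose Assumption 3.1 holds, $B=2$ and $d\ge n+1$. If $f$ minimizes $L_{g_2}$ in dimension $d$ to within $\epsilon$, then for all $k\ne c$,*
$$\Pr\big[f_k(S,T)\ge f_c(S,T)\ \big|\ |S\cap T|=c\big]\le\frac{2\epsilon}{(1-\alpha)q_K(c)q_K(k)}.$$

*Proof of Proposition 5.5.* When the first numeral is redrawn, $\ell_1$ and $\ell_2$ are exchangeable given $(S_1,T)$. Since $g_2(a)+g_2(1/a)=1$, this case contributes a constant independent of $f$. The rest of the loss is
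$$(1-\alpha)\,\mathbb E\big[\mathbb 1(\ell_2\ne c_1)\,g_2\big(e^{f_{\ell_2}(S_1,T)-f_{c_1}(S_1,T)}\big)\big].$$
It tends to zero for the degree-one scores $F_k(c)=\theta(2kc-k^2)$ as $\theta\to\infty$. So it is at most $\epsilon$ for $f$. The claim follows from $g_2(a)\ge1/2$ for $a\ge1$. $\square$

The same degree-one scores drive $L_\infty$ and $L_{g_1}$ to zero when $\alpha=0$. So the failures of $L_\infty$ in Sections 5.1 and 5.2 depend on the combination of noise, heavy tails, a convex loss and limited dimension.

## 6 CONCLUSION

In our counting model, caption noise does stop large-batch InfoNCE from counting when the tail exponent is at most three. The model it learns either ignores the image or estimates number with a bias and a Weber fraction set by the noise rate. Larger embeddings do not help until their dimension is exponential in $\sqrt K$. The bounded function $g_2$ proposed by Anonymous avoids the problem at batch size two.

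**Limitations and future work** The results concern population losses and the limit $K\to\infty$. We give no rate of convergence and make no quantitative claim about deployed models. Batches that mix different descriptions are not covered. Theorems 5.2 and 5.3 are proved for $L_\infty$ only. For $3<s\le5$, Theorem 4.5 identifies the limit, but we have not determined its resolution. We also do not address how to minimize the nonconvex loss $L_{g_2}$.

## A MISSING PROOFS

### A.1 Proof of Results in Section 4

*Proof of Lemma 4.1.*

**Step 1: bounded functions have nearly polynomial means.** Let $h$ be a function on scenes with $|h|\le M$. We find polynomials $p_T$ of degree at most $D$ such that
$$\mathbb E_T|\mu_{c,T}(h)-p_T(c)|\le M(3/4)^D\qquad(0\le c\le K/2).\tag{7}$$

Choose a uniform injection $\iota:[K]\times\mathbb Z_3\to[n]$, and identify $a\in\mathbb Z_3^K$ with the set $\{\iota(i,a_i):i\in[K]\}$. Independently, let $a$ be uniform, and let $\xi\in\mathbb Z_3^K$ be uniform among the vectors with exactly $c$ zeros. Put $T=a$ and $S=a+\xi$. By symmetry, $T$ is uniform and $S$ has law $\mu_{c,T}$ given $T$.

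For fixed $\iota$, expand $h$ in the characters of $\mathbb Z_3^K$:
$$\mathbb E_\xi h(a+\xi)=\sum_\chi\hat h(\chi)\chi(a)\phi_\chi(c),\qquad\phi_\chi(c)=\mathbb E\prod_{i\in\operatorname{supp}\chi}\Big(\tfrac32\mathbb 1(\xi_i=0)-\tfrac12\Big).$$
The probability that $j$ given coordinates of $\xi$ vanish is $\binom cj/\binom Kj$. So $\phi_\chi$ is a polynomial in $c$ of degree at most $|\operatorname{supp}\chi|$. For $c\le K/2$, taking absolute values and using Maclaurin's inequality gives
$$|\phi_\chi(c)|\le\Big(\frac12+\frac c{2K}\Big)^{|\operatorname{supp}\chi|}\le(3/4)^{|\operatorname{supp}\chi|}.$$
The terms with $|\operatorname{supp}\chi|\le D$ form a real polynomial in $c$. By Parseval's identity, the remaining terms have $L^2$ norm at most $M(3/4)^D$ as a function of $a$. Let $p_T$ be the conditional expectation of the polynomial part given $T$. This proves (7).

**Step 2: truncation.** By Auerbach's lemma and the Hahn–Banach theorem, $U$ has a basis $e_1,\dots,e_N$ with $\pi(|e_i|)=1$, and there are functions $w_i$ with $|w_i|\le1$ and $\pi(w_ie_j)=\mathbb 1(i=j)$.

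Put $M=2NK/\delta^2$ and $\mathcal G=\{S:\sum_i|e_i(S)|\le M\}$. Then $\pi(\mathcal G^c)\le\delta^2/(2K)$. We have $\mathbb E_T\mu_{c,T}=\pi$, and there are at most $K$ integers $c\in[0,K/2]$. So, outside a $\delta/2$ fraction of descriptions,
$$\mu_{c,T}(\mathcal G^c)\le\delta\quad\text{for all }c\le K/2.$$

Apply (7) to $e_i\mathbb 1_{\mathcal G}$, obtaining polynomials $p_{i,T}$. Put $\Delta_i(c)=p_{i,T}(c)-\mu_{c,T}(e_i\mathbb 1_{\mathcal G})$. Then
$$\mathbb E_T\sum_{i,c}|\Delta_i(c)|\le NKM(3/4)^D\le\delta^2/2.$$
So $\sum_{i,c}|\Delta_i(c)|\le\delta$ outside a further $\delta/2$ fraction of descriptions.

**Step 3: exact correction.** For each remaining $T$, define the signed measure
$$\nu_c=\mathbb 1_{\mathcal G}\,\mu_{c,T}+\Big(\sum_i\Delta_i(c)w_i\Big)\pi.$$
Then $\nu_c(e_i)=p_{i,T}(c)$. Hence $\nu_c(u)$ is a polynomial of degree at most $D$ for every $u\in U$. This includes the total mass $Z(c)=\nu_c(1)$, which lies in $[1-2\delta,1+\delta]$. Set
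$$\lambda_{c,T}=\frac{\nu_c+(1+2\delta-Z(c))\,\pi}{1+2\delta}.$$
The added coefficient of $\pi$ lies in $[\delta,4\delta]$, while $|\sum_i\Delta_i(c)w_i|\le\delta$. So $\lambda_{c,T}$ is a probability measure bounded by $\mu_{c,T}+5\delta\pi$, and its means are polynomials as required. $\square$

*Proof of Lemma 4.3.* Let $D=o(\sqrt K)$ be a positive integer bound on the degree, and identify $G_K$ with its polynomial on $[0,K/2]$. Fix integers $h>s$, $j\ge0$ and $R\ge4(j+h)$. Put $X=\{j,\dots,j+h\}$ and $x_i=Ri^2$ for $i\in[D]$. For large $K$, all these points lie in $[0,K/2]$. Define
$$Y(x)=\prod_{x'\in X}(x-x'),\qquad W(x)=\prod_{i=1}^D(1-x/x_i).$$
The degree of $YW$ is at least $D+2$, so the residues of $G_K/(YW)$ sum to zero:
$$\sum_{x\in X}\frac{G_K(x)}{Y'(x)W(x)}=-\sum_{i=1}^D\frac{G_K(x_i)}{Y(x_i)W'(x_i)}.\tag{8}$$
We have $Y(x_i)\ge(x_i/2)^{h+1}$ and
$$|x_iW'(x_i)|=\prod_{l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(D-i)!\,(D+i)!}{2\,(D!)^2}\ge\frac12.$$
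So the right side of (8) is at most
$$2^{h+2}\sum_i|G_K(x_i)|\,x_i^{-h}\le C R^{s-h}$$
in absolute value, with $C$ independent of $K$ and $R$. On $X$ we have $1-2(j+h)/R\le W\le1$.

Let $K\to\infty$ and then $R\to\infty$. We obtain $\sum_{x\in X}G(x)/Y'(x)=0$, so the $h$-th finite difference of $G$ vanishes at $j$. Since $j$ was arbitrary, $G$ is a polynomial. By Fatou's lemma $\sum_c(c+1)^{-s}|G(c)|<\infty$, so its degree is less than $s-1$. $\square$

### A.2 Proof of Results in Section 5

*Proof of Theorem 5.3.* The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$, and $t$ is large in terms of $s$.

**Step 1: how much mass crosses a threshold.** For real $u\ge0$, put
$$N_k(u)=\mathbb E_{\rho_k}(c-u)_+-(m_k-u)_+.$$
This equals $\mathbb E_{\rho_k}(c-u)_+$ if $u\ge m_k$, and $\mathbb E_{\rho_k}(u-c)_+$ if $u\le m_k$. Since $\sum_kq(k)\rho_k=q$,
$$N(u):=\sum_kq(k)N_k(u)=\sum_cq(c)\big[(c-u)_+-(m_c-u)_+\big].$$
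Let $u\ge2\bar c+1$. The bracket vanishes for $c\le u$ and lies in $[0,\alpha c]$ for $c>u$. For $c\ge2u$ it equals $\alpha(c-\bar c)\ge\alpha c/2$. Therefore
$$N(u)\asymp\alpha u^{2-s}.\tag{9}$$

**Step 2: proof of (6).** Let $b(j)$ be the probability under $P^*(\cdot\mid j)$ that $|m_k-j|\ge w$. Using the event $\{k:m_k>c\}$ as a test gives
$$1-V(c,w)\le b(c-w)+b(c+w).$$
For almost every $u$,
$$N(u)=\sum_{j,k}q(j)P^*(k\mid j)\,|j-u|\,\mathbb 1(u\text{ lies between }j\text{ and }m_k).$$
Integrate over $u$, keeping only $|j-u|\le w/2$. With (9), this gives
$$\frac{w^2}8\sum_{t/2\le j\le5t/2}q(j)b(j)\le\int_{t/4}^{3t}N(u)\,du\lesssim\alpha t^{3-s}.$$
Since $q(j)\asymp t^{-s}$ in this range, (6) follows.

**Step 3: reduction of (5) to a curvature bound.** Put $h_k(c)=-\log P^*(k\mid c)\ge0$. Each $h_0-h_k$ is affine in $c$, and $h_0=\log\sum_ke^{h_0-h_k}$. So the $h_k$ are convex sequences with the same second differences
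$$\kappa(u)=h_0(u+1)-2h_0(u)+h_0(u-1)\ge0.$$
Extend them to $[0,\infty)$ by linear interpolation. The quantity $h_k(c-w)+h_k(c+w)-2h_k(c)$ does not depend on $k$, so it equals $-2\log\mathrm{BC}$ for the predictions at $c\pm w$. By (1),
$$V(c,w)^2\le\sum_u(w-|u-c|)_+\,\kappa(u).$$
Let $I$ be the set of integers in $[t/2,3t]$. Summing over $c\in[t,2t)$ gives
$$\sum_cV(c,w)^2\le w^2\sum_{u\in I}\kappa(u).$$

Define $\varphi(c)=\sum_{u\in I}\kappa(u)(c-u)_+$ and $\Gamma_k=\rho_k(\varphi)-\varphi(m_k)$. By (9),
$$\sum_kq(k)\Gamma_k=\sum_{u\in I}\kappa(u)N(u)\gtrsim\alpha t^{2-s}\sum_{u\in I}\kappa(u).$$
It therefore suffices to prove
$$\sum_kq(k)\Gamma_k\lesssim t^{1-s}(1+\alpha\log t).\tag{10}$$

We use one elementary estimate. We have $(h-\theta)e^{-h}\le e^{-\theta}$ and $\rho_k=qe^{-h_k}/q(k)$. Hence, for every $E\subseteq\mathbb N$ and every real $\theta$,
$$\rho_k(h_k\mathbb 1_E)\le\theta\rho_k(E)+e^{-\theta}q(E)/q(k).\tag{11}$$
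In particular, by Jensen's inequality, $h_k(m_k)\le\rho_k(h_k)\le1+\log(1/q(k))$.

**Step 4: numerals with $m_k\ge t/4$.** For these numerals $k/2\le m_k\le k$. Since $h_k-\varphi$ is convex, $\Gamma_k\le\rho_k(h_k)-h_k(m_k)$. Choose $c_*\in\{\lfloor m_k\rfloor,\lceil m_k\rceil\}$ with $h_k(c_*)\le h_k(m_k)$, and put $H=h_k-h_k(c_*)$. Then
$$\Gamma_k\le\rho_k(H_+),\qquad\rho_k\propto qe^{-H}.$$

The integers with $H\le1$ form an interval containing $c_*$. Let $W\in[1,\infty]$ be their number. At least $\min(W,k)$ of them are at most $2k+1$, so
$$\sum_cq(c)e^{-H(c)}\gtrsim q(k)\min(W,k).$$
By convexity, $H(c)\ge|c-c_*|/W$ whenever $|c-c_*|\ge W$. Also $H_+e^{-H}\le\min(1,e^{-H/2})$. On $c\ge m_k/2$, each mass $q(c)$ is $\lesssim q(k)$, and the total mass is $\lesssim kq(k)$. Hence
$$\sum_{c\ge m_k/2}q(c)H_+(c)e^{-H(c)}\lesssim q(k)\min(W,k).$$
So the counts $c\ge m_k/2$ contribute $O(1)$ to $\rho_k(H_+)$.

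Let $\varepsilon_k=\rho_k(c<m_k/2)$. On this event use $H_+\le h_k$ and (11) with $\theta=\log(1/q(k))$. We obtain
$$\Gamma_k\lesssim1+\varepsilon_k\log k.$$
For $u\in[m_k/2,m_k]$ we have $N_k(u)\ge\varepsilon_k(u-m_k/2)$, so
$$\varepsilon_k\log k\lesssim\int_{m_k/2}^{m_k}N_k(u)\frac{\log u}{u^2}\,du.$$
Summing and using (9),
$$\sum_{k:\,m_k\ge t/4}q(k)\Gamma_k\lesssim t^{1-s}+\int_{t/8}^\infty N(u)\frac{\log u}{u^2}\,du\lesssim t^{1-s}(1+\alpha\log t).$$

**Step 5: numerals with $m_k<t/4$.** These have $k<t/2$, so there are at most $t$ of them. Let $u_1=\lceil t/2\rceil$. The function $\varphi$ vanishes on $[0,u_1]$, and so $\Gamma_k=\rho_k(\varphi)$.

Let $\sigma=h_k(u_1)-h_k(u_1-1)$. By convexity and $h_k\ge0$,
$$-\sigma\le\frac{h_k(m_k)}{u_1-m_k}\lesssim\frac{\log t}t.$$
Thus, for $c>u_1$,
$$\varphi(c)\le h_k(c)-h_k(u_1)-\sigma(c-u_1)\lesssim h_k(c)+\frac ct\log t.$$
Apply (11) with $E=\{c>t/2\}$ and $\theta=\log t$. On $E$ we have $1\le2c/t$ and $c\le2(c-t/4)$. Hence
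$$\Gamma_k\lesssim\frac{\log t}t\,N_k(t/4)+\frac{q(E)}{t\,q(k)}.$$
Summing and using (9),
$$\sum_{k:\,m_k<t/4}q(k)\Gamma_k\lesssim\frac{\log t}t\,N(t/4)+q(E)\lesssim t^{1-s}(1+\alpha\log t).$$
Steps 4 and 5 prove (10), and hence (5). $\square$
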